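# EXACT SOLUTION OF PIECEWISE LINEAR SYSTEMS WHOSE MATRIX IS SPECTRALLY EQUIVALENT TO AN M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $T$ is a symmetric M-matrix of order $n$, the nested iteration of Brugnano and Casulli solves $\max[\boldsymbol l,\min(\boldsymbol u,\mathbf x)]+T\mathbf x=\mathbf b$ exactly by means of $O(n^2)$ linear systems. Here the sign condition on $T$ is removed. It is assumed instead that $T$ is symmetric, that the system is solvable, and that a number $\kappa$ and a symmetric M-matrix $A$ (irreducible, if singular) are known with $A\preceq T\preceq\kappa A$. A randomized algorithm is given which, in exact arithmetic, always returns an exact solution, and which solves $O(n^{3/2}\log(n\kappa))$ linear systems on average. This bound is independent of $\boldsymbol l$, $\boldsymbol u$, $\mathbf b$, and the conditioning of $A$. It covers linear finite element models of anisotropic aquifers, with $\kappa$ determined only by the element shapes and the local anisotropy.

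**Key words.** piecewise linear systems, finite termination, spectral equivalence, randomized algorithms, confined-unconfined aquifers

**AMS subject classifications.** 90C33, 90C20, 68W20, 76S05

## 1. Introduction.

This paper is concerned with the exact solution of

$$\max[\boldsymbol l,\min(\boldsymbol u,\mathbf x)]+T\mathbf x=\mathbf b, \tag{1}$$

in which $\boldsymbol l\le\boldsymbol u$ and $\mathbf b$ are given vectors of $\mathbb R^n$, $n\ge2$, the matrix $T$ is symmetric, and max and min act on each component. Two properties of a symmetric matrix $A$ will be needed.

**T1.** $A$ is positive definite and has no positive off-diagonal entry (a Stieltjes matrix).

**T2.** $A$ is positive semidefinite, has no positive off-diagonal entry, and its null space is spanned by a vector $\mathbf v>\mathbf 0$.

Brugnano and Casulli [4, Theorem 2] assume that $T$ itself satisfies T1, or else T2 together with

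$$\mathbf v^T\boldsymbol l\le\mathbf v^T\mathbf b\le\mathbf v^T\boldsymbol u. \tag{2}$$

They give the bound $n(n+1)/2$ for the number of linear systems with which a nested Newton iteration reaches an exact solution. Their bound holds for all data, however ill-conditioned $T$ may be. Its proof rests on the signs of the entries of $T$, and these signs are generally lost when the mesh is skewed or the conductivity is a full tensor.

The following weaker hypothesis is adopted here, where $\preceq$ is the positive semidefinite order.

**H.** A matrix $A$ satisfying T1 or T2 and a number $\kappa\ge1$ are known such that $A\preceq T\preceq\kappa A$. If $A$ satisfies T2, then (2) holds.

In the singular case H gives $T\mathbf v=\mathbf 0$, so that (2) is necessary for (1) to be solvable.

Work is measured in *steps*. A step is the solution of one positive definite linear system of order $n$ with matrix $T+R$ or $A+R$. Here $R$ is either diagonal with entries in $[0,1]$, or equal to $I-UU^T$, where the columns of $U$ are unit vectors with disjoint supports. Real arithmetic, including square roots, is taken to be exact.

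The main result, Theorem 2, states that *under H a randomized algorithm finds an exact solution of (1) in an expected number of $O(n^{3/2}\log(n\kappa))$ steps*. The constant is absolute. The expectation refers only to the random choices of the algorithm, the data being arbitrary. The setting of [4] is the case $\kappa=1$, and the bound is $o(n^2)$ as long as $\log\kappa=o(\sqrt n)$.

Hypothesis H implies neither a sign pattern nor good conditioning. For instance, it holds with $\kappa=5$ for

$$T=\begin{pmatrix}4&-5&1\\-5&10&-5\\1&-5&4\end{pmatrix}+\varepsilon I,\qquad A=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}+\varepsilon I,\qquad 0<\varepsilon<1.$$

No diagonal scaling makes this $T$ diagonally dominant, and none keeps its condition number bounded as $\varepsilon\to0$.

Earlier results fall into three groups.

- **Exact bounds that use sign structure.** If $T$ satisfies T1, following a monotone homotopy path in the manner of Katzenelson [10] takes $O(n)$ pivots, which is better than both [4] and the present bound. Pang and Han [13] give $O(n^3)$ pivoting algorithms for box constrained quadratic programs under conditions related to diagonal dominance. Végh [16] gives a strongly polynomial algorithm for flows with *separable* convex quadratic costs. For a general positive definite $T$, Newton's iteration can fail to converge even with one-sided bounds [1].
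- **Exact bounds that depend on the matrix.** The approach of Tardos [15] and its developments [6, 7, 8] give operation counts independent of the right-hand sides. These counts depend on the encoding length of the matrices or on ratios of their minors, which H does not control.
- **Approximation algorithms.** Fast methods for one-sided problems with Laplacians or M-matrices are given in [5, 17]. Their cost grows with the required accuracy.

To the author's knowledge, no bound polynomial in $n$ and $\log\kappa$ alone has been available for the exact solution of (1) under H.

Several ideas below are borrowed. Inferring exact information from approximate solutions is the principle of [15, 6], and trial solutions built from conjectured equations appear in [16]. A random trial is used in [9] to speed up a reduction from exact to approximate solution for Markov decision processes. Halving the weights of refuted hypotheses is the device of [11]. Approximation by a maximum spanning tree is due to Vaidya (see [2]). The new ingredient is a family of at most $2^n$ trial systems, indexed by *tournaments*. Every member is stable under H, one member is never discarded, and the family can be sampled in $O(n^2)$ operations.

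A pair $(\mathbf z,\mathbf y)$ will be called *compatible* if $\boldsymbol l\le\mathbf y\le\boldsymbol u$, with $y_i=u_i$ whenever $z_i>0$ and $y_i=l_i$ whenever $z_i<0$. The following facts are checked one component at a time.

**LEMMA 1.**

(a) *$(\mathbf z,\mathbf y)$ is compatible if and only if $\mathbf y=\max[\boldsymbol l,\min(\boldsymbol u,\mathbf y+\mathbf z)]$.*

(b) *If $(\mathbf z,\mathbf y)$ is compatible and $\boldsymbol l\le\mathbf y'\le\boldsymbol u$, then $\mathbf z^T(\mathbf y-\mathbf y')=\sum_i|z_i||y_i-y_i'|$.*

(c) *Two compatible pairs satisfy $(\mathbf z-\mathbf z')^T(\mathbf y-\mathbf y')\ge0$.*

Section 2 restates (1) on a weighted graph. Section 3 shows how to improve any approximate solution by a prescribed factor. The algorithm and its finite termination are the subject of section 4. Section 5 verifies H for anisotropic aquifers, and section 6 concludes.

## 2. Reformulation on a graph.

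Hereafter $\mathbf 1$ is the vector of ones, $\mathbf 1_S$ is the indicator vector of a set $S$, and $\mathbf e_i=\mathbf 1_{\{i\}}$. The Laplacian $L$ of a graph with weights $w_{ij}\ge0$ is defined by $\mathbf z^TL\mathbf z=\sum_{i<j}w_{ij}(z_i-z_j)^2$. The singular and nonsingular cases of (1) are both reduced to

$$\mathbf y+M\mathbf z=\mathbf c,\qquad(\mathbf z,\mathbf y)\ \text{compatible},\qquad \mathbf y,\mathbf z\in\mathbb R^m. \tag{3}$$

**LEMMA 2.** *Under H, $n+2$ steps and $O(n^2)$ operations reduce (1) to a problem (3), with $m\in\{n,n+1\}$ and new bounds $\boldsymbol l,\boldsymbol u$, having the following properties.*

(a) *$L\preceq M\preceq\kappa L$, where $L$ is the explicitly known Laplacian of a connected graph.*

(b) *$\mathbf 1^T\boldsymbol l\le\mathbf 1^T\mathbf c\le\mathbf 1^T\boldsymbol u$.*

(c) *A product with $M$, or a system with matrix $M+W$ where $W\neq O$ is nonnegative and diagonal, costs at most two steps and $O(n)$ operations.*

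(d) *Let the indices be partitioned into classes $C$, and let numbers $s_C$ with sum $\mathbf 1^T\mathbf c$ be given. One step and $O(n)$ operations give a vector $\mathbf z$, constant on each class, with $\mathbf 1_C^T(\mathbf c-M\mathbf z)=s_C$ for every $C$.*

*Proof.* Put $N_T=I-(I+T)^{-1}$, and define $N_A$ likewise. By Lemma 1(a), the solutions of (1) are the sums $\mathbf x=\mathbf y+\mathbf z$ of the compatible pairs satisfying

$$\mathbf y+N_T\mathbf z=(I+T)^{-1}\mathbf b.$$

Inversion reverses the order $\preceq$, and $\kappa a/(1+\kappa a)\le\kappa a/(1+a)$ for $a\ge0$. Hence $N_A\preceq N_T\preceq N_{\kappa A}\preceq\kappa N_A$. Since $(I+A)^{-1}$ is entrywise nonnegative, $N_A$ has no positive off-diagonal entry.

If $A$ satisfies T2, its null vector is obtained from $(A+\mathbf e_1\mathbf e_1^T)\mathbf v=\mathbf e_1$, and $N_A\mathbf v=\mathbf 0$. If $A$ satisfies T1, put $\mathbf v=\mathbf 1+A^{-1}\mathbf 1>\mathbf 0$, so that $N_A\mathbf v=\mathbf 1$. Let $V=\operatorname{diag}(\mathbf v)$, and replace $\mathbf y,\boldsymbol l,\boldsymbol u,\mathbf z$ with $V\mathbf y,V\boldsymbol l,V\boldsymbol u,V^{-1}\mathbf z$. This preserves compatibility and leads to the data

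$$M'=VN_TV,\qquad L'=VN_AV,\qquad\mathbf c'=V(I+T)^{-1}\mathbf b.$$

Computing $N_A$, $\mathbf v$, and $\mathbf c'$ takes $n+2$ steps.

In case T2 take $M=M'$, $L=L'$, and $\mathbf c=\mathbf c'$. The null space of $L$ is spanned by $\mathbf 1$, so (a) holds. Moreover $\mathbf 1^T\mathbf c=\mathbf v^T\mathbf b$, so (b) is (2).

In case T1 add an index $0$. With $E=(-\mathbf 1\ \ I)\in\mathbb R^{n\times(n+1)}$, set

$$M=E^TM'E,\quad L=E^TL'E,\quad\mathbf c=E^T\mathbf c',\quad l_0=-1-\sum_{i\ge1}u_i,\quad u_0=1-\sum_{i\ge1}l_i.$$

Then $L$ is a Laplacian with $w_{0i}=v_i>0$, which gives (a). Property (b) follows from $\mathbf 1^T\mathbf c=0$. A solution of (3) has $y_0=-\sum_{i\ge1}y_i\in(l_0,u_0)$. Therefore $z_0=0$, and the other components solve the problem with data $M',\mathbf c'$.

As for (c), a system with matrix $M'+W$ becomes, after scaling, $(N_T+W')\boldsymbol\zeta=\mathbf r$ with $W'=V^{-2}W$. With $G=(I+W')^{-1}$, its solution is

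$$\boldsymbol\zeta=G(\mathbf r+\boldsymbol\xi),\qquad\text{where}\quad(T+I-G)\boldsymbol\xi=G\mathbf r.$$

This is one step. In case T1, block elimination of the additional row and column requires two such systems. A product with $M$ requires one system with matrix $I+T$.

As for (d), single out a class $C_0$, chosen in case T1 to contain the index $0$. For every other class let $\mathbf v_C=V\mathbf 1_C$. Let $U$ have the columns $\mathbf v_C/\|\mathbf v_C\|_2$, and let $\beta_C=s_C/\|\mathbf v_C\|_2$. Solve

$$(T+I-UU^T)\mathbf x=\mathbf b-U\boldsymbol\beta.$$

The matrix is positive definite also in case T2, because $\mathbf v$ is then not in the range of $U$. In the original variables, $\mathbf z=U(U^T\mathbf x-\boldsymbol\beta)$ and $\mathbf y=\mathbf x-\mathbf z$ satisfy $\mathbf y+T\mathbf x=\mathbf b$ and $U^T\mathbf y=\boldsymbol\beta$. After scaling, $\mathbf z$ is constant on each class and zero on $C_0$, and the required sums are attained on all classes other than $C_0$. The sum on $C_0$ follows from $\mathbf 1^TM=\mathbf 0^T$. ∎

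Until the end of Theorem 2, $\boldsymbol l$ and $\boldsymbol u$ denote the bounds of (3). Let $M^+$ be the pseudoinverse of $M$, and write

$$\|\mathbf z\|=(\mathbf z^TM\mathbf z)^{1/2},\qquad\|\mathbf r\|_*=(\mathbf r^TM^+\mathbf r)^{1/2}=\max_{\|\mathbf z\|\le1}\mathbf r^T\mathbf z\quad(\mathbf 1^T\mathbf r=0).$$

For such $\mathbf r$, the vector $M^+\mathbf r$ is obtained, up to a multiple of $\mathbf 1$, from a system with matrix $M+\mathbf e_1\mathbf e_1^T$.

Problem (3) is the optimality system for minimizing $\frac12\|\mathbf y-\mathbf c\|_*^2$ over the polytope

$$Y=\{\mathbf y:\ \boldsymbol l\le\mathbf y\le\boldsymbol u,\ \mathbf 1^T\mathbf y=\mathbf 1^T\mathbf c\},$$

which is nonempty by Lemma 2(b). Thus (3) is solvable, $\mathbf y$ is unique, and any two solutions $\mathbf z$ differ by a multiple of $\mathbf 1$. One solution $(\mathbf z^*,\mathbf y^*)$ is fixed for the analysis.

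Now apply Kruskal's algorithm to the graph of $L$. Starting from singletons, the edges are scanned by nonincreasing weight, and two sets are merged whenever an edge joins them. There are $m-1$ *merges*. All sets that occur are called *clusters*. The edges causing the merges form a maximum spanning tree, whose Laplacian is denoted by $L_0$. For $i\ne j$ define

- $\gamma_{ij}=\gamma_{ji}>0$, the weight of the edge whose merge first puts $i$ and $j$ together;
- $S_{ij}$, the largest cluster that contains $j$ but not $i$.

That merge unites $S_{ij}$ and $S_{ji}$. Finally, set

$$\Gamma=m\sqrt\kappa,\qquad K=\kappa m^3.$$

**LEMMA 3.** *One has $L_0\preceq M\preceq KL_0$ and, for $i\neq j$,*

$$\|\mathbf e_i-\mathbf e_j\|_*\le\Gamma/\sqrt{\gamma_{ij}},\qquad\|\mathbf 1_{S_{ij}}\|\le\Gamma\sqrt{\gamma_{ij}}. \tag{4}$$

*Proof.* Clearly $L_0\preceq L\preceq M$. The tree path from $i$ to $j$ has fewer than $m$ edges, each of weight at least $\gamma_{ij}$. By the Cauchy–Schwarz inequality,

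$$\gamma_{ij}(z_i-z_j)^2\le m\,\mathbf z^TL_0\mathbf z\le m\|\mathbf z\|^2,$$

which gives the first inequality in (4). The order of the scan implies $w_{ij}\le\gamma_{ij}$, so that

$$\|\mathbf z\|^2\le\kappa m^2\max_{p\neq q}\gamma_{pq}(z_p-z_q)^2.$$

The two displays together give $M\preceq KL_0$. If $p\in S_{ij}$ and $q\notin S_{ij}$, then $\gamma_{pq}\le\gamma_{ij}$. Hence the last display, with $\mathbf z=\mathbf 1_{S_{ij}}$, gives the second inequality in (4). ∎

## 3. Improving an approximate solution.

An arbitrary vector is first turned into a compatible pair whose residual is controlled by its error. This also provides the stopping criterion.

**LEMMA 4.** *Given $\bar{\mathbf z}\in\mathbb R^m$, one can compute, in $O(1)$ steps and $O(m^2)$ operations, a compatible pair $(\hat{\mathbf z},\hat{\mathbf y})$ with $\hat{\mathbf y}\in Y$ and the number*

$$\eta=\|\hat{\mathbf y}+M\hat{\mathbf z}-\mathbf c\|_*\le2K\|\bar{\mathbf z}-\mathbf z^*\|. \tag{5}$$

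*If $\eta=0$, this pair solves (3).*

*Proof.* Let $B=KL_0$, so that $M\preceq B\preceq KM$. Take a compatible pair satisfying

$$\hat{\mathbf y}+B\hat{\mathbf z}=\mathbf f,\qquad\mathbf f=\mathbf c+(B-M)\bar{\mathbf z}. \tag{6}$$

Since $\mathbf 1^T\mathbf f=\mathbf 1^T\mathbf c$, such a pair exists for the same reason as for (3), and $\hat{\mathbf y}\in Y$.

Put $\mathbf p=\hat{\mathbf y}-\mathbf y^*$, $\mathbf s=\hat{\mathbf z}-\mathbf z^*$, and $\mathbf d=\bar{\mathbf z}-\mathbf z^*$. Then $\mathbf p+B\mathbf s=(B-M)\mathbf d$, and $\mathbf p^T\mathbf s\ge0$ by Lemma 1(c). Since $O\preceq B-M\preceq B$,

$$\mathbf p^TB^+\mathbf p+\mathbf s^TB\mathbf s\le\mathbf d^T(B-M)B^+(B-M)\mathbf d\le\mathbf d^TB\mathbf d\le K\|\mathbf d\|^2.$$

Using $M\preceq B$ and $M^+\preceq KB^+$, one gets $\|\mathbf s\|\le\sqrt K\|\mathbf d\|$ and $\|\mathbf p\|_*\le K\|\mathbf d\|$. As $\eta=\|\mathbf p+M\mathbf s\|_*$, inequality (5) follows.

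It remains to solve (6), that is, to minimize

$$\tfrac12\mathbf z^TB\mathbf z-\mathbf f^T\mathbf z+\sum_i\max(l_iz_i,u_iz_i).$$

This is done by the usual elimination of leaves (compare [5]). Root the spanning tree and, working upward, form the convex functions

$$F_i(s)=\max(l_is,u_is)-f_is+\sum_{j\text{ child of }i}\ \min_{s'}\Big[F_j(s')+\tfrac12Kw_{ij}(s'-s)^2\Big].$$

The graph of each subdifferential $\partial F_j$ is a monotone polygonal line. The inner minimization transforms it by the shear $(s',p)\mapsto(s'+p/(Kw_{ij}),p)$ into the graph of a continuous function. Each index contributes at most two new vertices, so all these lines have at most $2m$ vertices. Each shear and each addition therefore costs $O(m)$ operations. Minimization at the root and back substitution give $\hat{\mathbf z}$, and (6) gives $\hat{\mathbf y}$. ∎

The next lemma uses the following standard result on the two-phase barrier method [12], [14, section 2.4].

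*Let $\mathcal G$ be a bounded open convex subset of an affine space, equipped with a self-concordant barrier of parameter $\vartheta$. Let $\mathbf p^\circ\in\mathcal G$ and $0<\alpha\le1$ satisfy $\mathbf p^\circ+\alpha(\mathbf p^\circ-\mathbf p)\in\mathcal G$ for all $\mathbf p\in\mathcal G$. Let $\varphi$ be linear and $0<\xi<1$. Starting from $\mathbf p^\circ$, the barrier method finds $\mathbf p\in\mathcal G$ with*

$$\varphi(\mathbf p)-\inf_{\mathcal G}\varphi\le\xi\,\big(\sup_{\mathcal G}\varphi-\inf_{\mathcal G}\varphi\big)$$

*in $O(\sqrt\vartheta\log(2\vartheta/(\alpha\xi)))$ iterations. Each iteration solves $O(1)$ systems with the Hessian of the barrier.*

What must be supplied is a starting point for which $\alpha$ depends only on $m$ and $\kappa$.

**LEMMA 5.** *Let $(\hat{\mathbf z},\hat{\mathbf y})$ and $\eta>0$ be as in Lemma 4, and let $0<\theta<1$. A vector $\mathbf z$ with $\|\mathbf z-\mathbf z^*\|\le\theta\eta$ can be computed in $O(\sqrt m\log(m\kappa/\theta))$ steps. The remaining work is $O(m^2)$ operations, plus $O(m)$ per step.*

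*Proof.* It suffices to find $\mathbf y\in Y$ with $\|\mathbf y-\mathbf y^*\|_*\le\theta\eta$ and to take $\mathbf z=M^+(\mathbf c-\mathbf y)$. If $Y$ is a single point, take $\hat{\mathbf y}$. Otherwise both inequalities of Lemma 2(b) are strict.

For $\mathbf y\in Y$ write $\boldsymbol\Delta=\mathbf y-\hat{\mathbf y}$ and

$$g(\mathbf y)=\tfrac12\|\mathbf y-\mathbf c\|_*^2-\tfrac12\|\hat{\mathbf y}-\mathbf c\|_*^2.$$

Let $\mathbf r=\hat{\mathbf y}+M\hat{\mathbf z}-\mathbf c$. Expanding the square and using Lemma 1(b) gives

$$g(\mathbf y)=\tfrac12\|\boldsymbol\Delta\|_*^2+\boldsymbol\Delta^TM^+\mathbf r+\sum_i|\hat z_i||\Delta_i|,\qquad|\boldsymbol\Delta^TM^+\mathbf r|\le\eta\|\boldsymbol\Delta\|_*. \tag{7}$$

Thus $g+\eta^2/2\ge\frac12(\|\boldsymbol\Delta\|_*-\eta)^2+\sum_i|\hat z_i||\Delta_i|$. It follows that $g\ge-\eta^2/2$ on $Y$, and that

$$g(\mathbf y)\le4\eta^2\quad\Longrightarrow\quad\|\boldsymbol\Delta\|_*\le4\eta,\qquad\sum_i|\hat z_i||\Delta_i|\le\tfrac92\eta^2. \tag{8}$$

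*The starting point.* For $i\ne j$ put $\mathbf y^{ij}=\hat{\mathbf y}+h_{ij}(\mathbf e_i-\mathbf e_j)\in Y$, where

$$h_{ij}=\min\left\{u_i-\hat y_i,\ \ \hat y_j-l_j,\ \ \frac{\eta\sqrt{\gamma_{ij}}}{\Gamma},\ \ \frac{\eta^2}{|\hat z_i|+|\hat z_j|}\right\}$$

and $\eta^2/0=\infty$. By (4) and (7), $\|\mathbf y^{ij}-\hat{\mathbf y}\|_*\le\eta$ and $g(\mathbf y^{ij})\le\frac52\eta^2$. Let $\mathbf y^\circ$ be the mean of $\hat{\mathbf y}$ and all the $\mathbf y^{ij}$, which are at most $m^2$ points in all. By convexity, $\mathbf y^\circ$ obeys the same two bounds.

It is claimed that every $\mathbf y\in Y$ with $g(\mathbf y)\le4\eta^2$ satisfies

$$\mathbf y-\boldsymbol l\le\Theta(\mathbf y^\circ-\boldsymbol l),\qquad\boldsymbol u-\mathbf y\le\Theta(\boldsymbol u-\mathbf y^\circ),\qquad\Theta=8\Gamma^2m^2. \tag{9}$$

Fix $i$. If $\Delta_i\le0$, then $y_i-l_i\le\hat y_i-l_i\le m^2(y_i^\circ-l_i)$.

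If $\Delta_i>0$, let $S$ be the largest cluster that contains $i$ and no index $j$ with $\Delta_j\le-\Delta_i/(2m)$. Then $\mathbf 1_S^T\boldsymbol\Delta\ge\Delta_i/2$. Since $\mathbf 1^T\boldsymbol\Delta=0$, the cluster $S$ is not the whole index set. By maximality, $S=S_{ji}$ for some $j$ with $\Delta_j\le-\Delta_i/(2m)$. From (4) and (8),

$$\frac{\Delta_i}2\le4\eta\,\Gamma\sqrt{\gamma_{ij}},\qquad(|\hat z_i|+|\hat z_j|)\frac{\Delta_i}{2m}\le\frac92\eta^2.$$

The four numbers defining $h_{ij}$ are therefore at least $\Delta_i$, $\Delta_i/(2m)$, $\Delta_i/(8\Gamma^2)$, and $\Delta_i/(9m)$, respectively. As $\Gamma^2\ge2m$, one has $h_{ij}\ge\Delta_i/(8\Gamma^2)$, whence

$$y_i-l_i\le8\Gamma^2(y_i^{ij}-l_i)\le\Theta(y_i^\circ-l_i).$$

The second inequality of (9) is proved in the same way, with the signs reversed and $\mathbf y^{ji}$ in place of $\mathbf y^{ij}$.

*The barrier.* Let $J=\{i:l_i<u_i\}$ and

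$$\mathcal G=\{(\mathbf y,\tau):\ \mathbf y\in Y,\ \ l_i<y_i<u_i\ (i\in J),\ \ g(\mathbf y)<\tau<4\eta^2\}.$$

On its affine hull, this set has the self-concordant barrier

$$-\sum_{i\in J}\log[(y_i-l_i)(u_i-y_i)]-\log(\tau-g(\mathbf y))-\log(4\eta^2-\tau),$$

with parameter at most $2m+2$ [12]. Arbitrarily close to $\hat{\mathbf y}$ there are points of $Y$ that satisfy the bounds strictly on $J$. By (9), $\mathbf y^\circ$ also does so. Hence $\mathbf p^\circ=(\mathbf y^\circ,3\eta^2)\in\mathcal G$.

Take $\alpha=1/\Theta\le1/128$. For $\mathbf p=(\mathbf y,\tau)\in\mathcal G$ let $(\mathbf y',\tau')=\mathbf p^\circ+\alpha(\mathbf p^\circ-\mathbf p)$. By (9), $\mathbf y'$ satisfies the bounds strictly on $J$. From $-\eta^2/2<\tau<4\eta^2$ one gets $(3-\alpha)\eta^2<\tau'<4\eta^2$. Finally, $\|\mathbf y-\mathbf y^\circ\|_*\le5\eta$, so that

$$g(\mathbf y')=(1+\alpha)g(\mathbf y^\circ)-\alpha g(\mathbf y)+\frac{\alpha(1+\alpha)}2\|\mathbf y-\mathbf y^\circ\|_*^2\le\left(\tfrac52+28\alpha\right)\eta^2<\tau'.$$

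Thus $(\mathbf y',\tau')\in\mathcal G$.

Apply the quoted result with $\varphi=\tau$ and $\xi=\theta^2/9$. The infimum of $\tau$ is $g(\mathbf y^*)$, and its range has length at most $\frac92\eta^2$. By the optimality of $\mathbf y^*$, the computed point satisfies

$$\|\mathbf y-\mathbf y^*\|_*^2\le2\,(g(\mathbf y)-g(\mathbf y^*))\le\theta^2\eta^2.$$

*The cost of an iteration.* Evaluating $g$ and its gradient requires $O(1)$ applications of $M^+$. After elimination of $\tau$, the Hessian is a positive multiple of $M^++D$ plus a positive semidefinite term of rank at most one, where $D$ is diagonal and positive on $J$. It acts on vectors that are supported on $J$ and have zero sum. On that subspace, the system with matrix $M^++D$ and right-hand side $\mathbf f$ has the solution $W(\mathbf f-\boldsymbol\zeta)$, where

$$(M+W)\boldsymbol\zeta=W\mathbf f$$

and $W$ equals $D^{-1}$ on $J$ and zero elsewhere. By the Sherman–Morrison formula and Lemma 2(c), an iteration costs $O(1)$ steps and $O(m)$ operations. ∎

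## 4. Finite termination.

**DEFINITION 1.** *A* tournament *assigns a winner to each cluster. The winner of a singleton is its element. At each merge, one of the two winners, say $i$, beats the other, say $j$, and becomes the winner of the union. The ordered pair $(i,j)$ is then a* match *of the tournament.*

There are $2^{m-1}$ tournaments, and each is identified with its set $\sigma$ of $m-1$ matches. Declaring $i$ to be the parent of $j$ for each $(i,j)\in\sigma$ gives a tree rooted at the overall winner $i_0$. In this tree the subtree of $j$ is exactly $S_{ij}$. Indeed, every other element of $S_{ij}$ is beaten inside $S_{ij}$, and no element of $S_{ij}$ beats an index outside it. Consequently, every vector $\mathbf d$ can be written as

$$\mathbf d=d_{i_0}\mathbf 1+\sum_{(i,j)\in\sigma}(d_j-d_i)\mathbf 1_{S_{ij}}. \tag{10}$$

The algorithm keeps a number $\omega_{ij}\in\{2,1,0\}$ for every ordered pair $i\neq j$. While $\omega_{ij}>0$, the pair carries a conjectured linear equation $\rho_{ij}(\mathbf z)=0$, where

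$$\rho_{ij}(\mathbf z)=\begin{cases}\sqrt{\gamma_{ij}}\,|z_i-z_j|&\text{if }\omega_{ij}=2,\\[1mm]\big|\mathbf 1_{S_{ij}}^T(\mathbf c-M\mathbf z)-a_{ij}\big|/\sqrt{\gamma_{ij}}&\text{if }\omega_{ij}=1.\end{cases} \tag{11}$$

The number $a_{ij}$ is fixed once and for all when $\omega_{ij}$ drops to $1$. It is computed from the approximation $\mathbf z$ available at that moment:

$$a_{ij}=\sum_{k\in S_{ij}}\begin{cases}u_k&\text{if }z_k>(z_i+z_j)/2,\\ l_k&\text{otherwise.}\end{cases} \tag{12}$$

In both cases of (11), it follows from (4) that

$$|\rho_{ij}(\mathbf z)-\rho_{ij}(\mathbf z')|\le\Gamma\|\mathbf z-\mathbf z'\|. \tag{13}$$

The *weight* of a tournament is $\omega(\sigma)=\prod_{(i,j)\in\sigma}\omega_{ij}$. If the weight is positive, the *defect* of the tournament is

$$\rho(\sigma)=\max_{(i,j)\in\sigma}\rho_{ij}(\mathbf z^*).$$

Defects are used only in the analysis.

**LEMMA 6.** *If $\omega(\sigma)>0$, one step gives a vector $\bar{\mathbf z}$ with $\rho_{ij}(\bar{\mathbf z})=0$ for all $(i,j)\in\sigma$. It satisfies*

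$$\|\bar{\mathbf z}-\mathbf z^*\|\le m\Gamma\rho(\sigma).$$

*Proof.* Delete from the tree of $\sigma$ the matches with $\omega_{ij}=1$, and take the resulting components as classes. The equations with $\omega_{ij}=2$ say that $\bar{\mathbf z}$ is constant on each class. The others prescribe the sum of $\mathbf c-M\bar{\mathbf z}$ on the subtree below each deleted match. The sum on the whole tree is $\mathbf 1^T\mathbf c$. By subtraction, these conditions are equivalent to prescribing the sum on every class, so Lemma 2(d) applies.

Let $\mathbf d=\bar{\mathbf z}-\mathbf z^*$. By (10),

$$\|\mathbf d\|^2=\sum_{(i,j)\in\sigma}\Big[\sqrt{\gamma_{ij}}\,(d_j-d_i)\Big]\Big[\mathbf 1_{S_{ij}}^TM\mathbf d/\sqrt{\gamma_{ij}}\Big].$$

In each term, one factor has modulus $\rho_{ij}(\mathbf z^*)$, because $\bar{\mathbf z}$ satisfies the equation of that match. The other has modulus at most $\Gamma\|\mathbf d\|$, by (4). Hence $\|\mathbf d\|^2\le m\rho(\sigma)\Gamma\|\mathbf d\|$. ∎

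These ingredients are assembled in Algorithm 1. One pass through its main loop is called a *round*.

**ALGORITHM 1.**

```
Reduce (1) to (3) by Lemma 2 and compute the clusters
Set θ = 1/(10 κ² m⁶), and ω_ij = 2 for all i ≠ j
Repeat
    Draw a tournament σ with probability proportional to ω(σ)
    Solve the equations of σ for z̄                     (Lemma 6)
    Compute (ẑ, ŷ) and η from z̄                        (Lemma 4)
    If η = 0
        Recover x from (ẑ, ŷ) and Exit
    End If
    Compute z with ‖z − z*‖ ≤ θη                       (Lemma 5)
    Set t = Γθη
    For each (i,j) with ω_ij > 0 and ρ_ij(z) > 3t
        Set ω_ij = ω_ij − 1
        If ω_ij = 1, define a_ij by (12)
    End For
End Repeat
```

The draw makes sense only if some tournament has positive weight. This is established first.

**THEOREM 1.** *Under H, there is a tournament $\sigma^*$ whose weight is at least $1$ throughout the computation. Hence Algorithm 1 is well defined.*

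*Proof.* Order the indices by nondecreasing $|z_i^*|$, breaking ties in a fixed way. Let $\sigma^*$ be the tournament in which the earlier index always wins. For $(i,j)\in\sigma^*$,

$$|z_i^*|\le|z_j^*|\le|z_k^*|\qquad\text{for all }k\in S_{ij}. \tag{14}$$

Suppose that $\omega_{ij}$ drops from $2$ to $1$ in some round, and put $\nu=t/\sqrt{\gamma_{ij}}$. Then $|z_i-z_j|>3\nu$. Any two distinct indices $p,q\in S_{ij}\cup S_{ji}$ have $\gamma_{pq}\ge\gamma_{ij}$. Since $\Gamma\|\mathbf z-\mathbf z^*\|\le t$, (4) gives

$$|(z_p-z_q)-(z_p^*-z_q^*)|\le\nu. \tag{15}$$

In particular $|z_i^*-z_j^*|>2\nu$. By (14), this forces $z_j^*\ne0$, and hence $z_k^*\ne0$ for every $k\in S_{ij}$.

Let $k\in S_{ij}$. If $z_k^*>0$, then (14) gives $z_k^*\ge\max(z_i^*,z_j^*)$, so that

$$z_k^*-\tfrac12(z_i^*+z_j^*)>\nu.$$

If $z_k^*<0$, then $z_k^*\le\min(z_i^*,z_j^*)$, and the same quantity is less than $-\nu$. This quantity is the mean of $z_k^*-z_i^*$ and $z_k^*-z_j^*$. By (15), replacing $\mathbf z^*$ with $\mathbf z$ changes it by at most $\nu$. Therefore $z_k-\frac12(z_i+z_j)$ has the sign of $z_k^*$.

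By compatibility, the term selected in (12) is then $y_k^*$. Thus $a_{ij}=\mathbf 1_{S_{ij}}^T\mathbf y^*$, and from then on $\rho_{ij}(\mathbf z^*)=0$. In each later round (13) gives $\rho_{ij}(\mathbf z)\le t$, with the $\mathbf z$ and $t$ of that round. So $\omega_{ij}$ never drops to $0$. ∎

**THEOREM 2.** *Let H hold. For every outcome of the random draws, Algorithm 1 returns an exact solution of (1) after at most $2n(n+1)+1$ rounds. The number $N$ of rounds satisfies*

$$\Pr(N>5n+k)\le(3/4)^k\quad(k=0,1,\dots),\qquad\mathbb E\,N\le5n+4. \tag{16}$$

*Each round takes $O(\sqrt n\log(n\kappa))$ steps. Consequently, the expected total number of steps is*

$$O\big(n^{3/2}\log(n\kappa)\big),$$

*and the expected number of other operations is $O(n^3+n^{5/2}\log\kappa)$.*

*Proof.* On exit, the result is exact by Lemmas 4 and 2.

Consider a round in which $\sigma$ is drawn and no exit occurs. Weights and defects refer to the beginning of that round. By (5) and Lemma 6,

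$$0<t=\Gamma\theta\eta\le2\theta Km\Gamma^2\rho(\sigma)=\rho(\sigma)/5.$$

Let $\sigma'$ be any tournament of positive weight with $\rho(\sigma')\ge\rho(\sigma)$. It has a match with $\rho_{ij}(\mathbf z^*)\ge5t$. By (13), $\rho_{ij}(\mathbf z)\ge4t>3t$, so $\omega_{ij}$ drops from $2$ to $1$ or from $1$ to $0$. No $\omega_{pq}$ ever increases. Hence *the round at least halves the weight of every tournament whose defect is not smaller than that of the one drawn.*

In particular, taking $\sigma'=\sigma$, every round without exit lowers some $\omega_{ij}$. The sum of these numbers is initially $2m(m-1)\le2n(n+1)$, which proves the first assertion.

Let $\Omega_r$ be the total weight of all tournaments after $r$ rounds, with $\Omega_r=0$ if the algorithm has stopped by then. Condition on the state at the beginning of round $r+1$, and let

$$\phi(\sigma)=\frac1{\Omega_r}\sum_{\rho(\sigma')\ge\rho(\sigma)}\omega(\sigma'),$$

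the sum being over tournaments of positive weight. By the above, $\Omega_{r+1}\le(1-\phi(\sigma)/2)\,\Omega_r$. This also holds if the round ends with an exit.

The conditional mean of $\phi(\sigma)$ is the probability that $\rho(\sigma')\ge\rho(\sigma)$ for two independent draws $\sigma,\sigma'$. By symmetry, it is at least $1/2$. Thus

$$\mathbb E\,\Omega_{r+1}\le\tfrac34\,\mathbb E\,\Omega_r,\qquad\Omega_0=2^{m-1}\cdot2^{m-1}\le4^n.$$

By Theorem 1, $\Omega_r\ge1$ whenever $N>r$. Hence $\Pr(N>r)\le4^n(3/4)^r$. Since $4(3/4)^5<1$, the first inequality of (16) follows. Summing the tail probabilities gives the second.

The number of steps in a round follows from Lemmas 4–6, because $\log(1/\theta)=O(\log(n\kappa))$. The initial reduction adds $n+2$ steps.

It remains to count the other operations. For a cluster $S$ and $i\in S$, let $\Omega(S,i)$ be the total weight of the tournaments within $S$ that are won by $i$. Then $\Omega(\{i\},i)=1$ and, at a merge of $S'\ni i$ with $S''$,

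$$\Omega(S'\cup S'',i)=\Omega(S',i)\sum_{j\in S''}\omega_{ij}\,\Omega(S'',j).$$

Every ordered pair occurs at exactly one merge, so these numbers cost $O(m^2)$ operations. The overall winner is drawn in proportion to them. Descending through the merges, the opponent $j\in S''$ of the known winner $i$ is then drawn in proportion to $\omega_{ij}\Omega(S'',j)$. This produces the required distribution.

The tests at the end of a round take one product with $M$ and $O(m^2)$ operations. Each $a_{ij}$ is computed at most once, in $O(m)$ operations, and the clusters are computed only once. Together with Lemmas 4 and 5, this gives $O(n^3)$ operations plus $O(n^2+n^{3/2}\log(n\kappa))$ per round. The last assertion now follows from (16). ∎

*Remark 1.* Randomness affects only the cost. Choosing any tournament of positive weight in each round gives a deterministic algorithm under H, with the weaker bound of $O(n^{5/2}\log(n\kappa))$ steps.

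*Remark 2.* No nondegeneracy is assumed. Components of the solution may equal their bounds or be arbitrarily close to them, and in the singular case the solution need not be unique.

When no better choice of $A$ is known, a diagonal one can be used.

**COROLLARY 1.** *Let $T$ be any symmetric positive definite matrix, let $D$ be its diagonal, and let $\kappa_0$ be the spectral condition number of $C=D^{-1/2}TD^{-1/2}$. For all $\boldsymbol l\le\boldsymbol u$ and $\mathbf b$, system (1) can be solved exactly in an expected number of $O(n^{3/2}\log(n\kappa_0))$ steps, without knowledge of $\kappa_0$.*

*Proof.* Compute $s=\operatorname{tr}C^{-1}$ in $n$ steps. Since $C$ has unit diagonal, its eigenvalues lie in $[1/s,n]$, and $s\le n\kappa_0$. Thus H holds with $A=D/s$ and $\kappa=ns\le n^2\kappa_0$. ∎

**COROLLARY 2.** *Let $T$ be symmetric, and let a Stieltjes matrix $A$ and a number $\kappa$ be known with $A\preceq T\preceq\kappa A$. For every $\mathbf q$, the linear complementarity problem*

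$$\mathbf z\ge\mathbf 0,\qquad\mathbf s=T\mathbf z+\mathbf q\ge\mathbf 0,\qquad\mathbf z^T\mathbf s=0$$

*can be solved exactly in an expected number of $O(n^{9/2}\log(n\kappa))$ real operations.*

*Proof.* The problem has a unique solution, because $T$ is positive definite. That solution satisfies $\mathbf s^TT^{-1}\mathbf s=\mathbf s^TT^{-1}\mathbf q$. By the Cauchy–Schwarz inequality, $s_i^2\le T_{ii}\,\mathbf s^TT^{-1}\mathbf s\le T_{ii}\,\mathbf q^TT^{-1}\mathbf q$.

Take $u_i=0$ and $l_i=-(T_{ii}\,\mathbf q^TT^{-1}\mathbf q)^{1/2}$. Then $(\mathbf z,-\mathbf s)$ is a compatible solution of $\mathbf y+T\mathbf z=-\mathbf q$, and it is the only one by Lemma 1(c). Repeat the reduction of Lemma 2 with $T$, $A$, $-\mathbf q$ in place of $N_T$, $N_A$, $(I+T)^{-1}\mathbf b$, and with $\mathbf v=A^{-1}\mathbf 1$. Properties (a) and (b) hold as before. The tasks (c) and (d) cost $O(n^3)$ operations by Gaussian elimination. The proof of Theorem 2 uses nothing else about the reduction. ∎

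## 5. Confined-unconfined flows in anisotropic porous media.

The aquifers in [4] are isotropic and are discretized on Cartesian grids. Consider instead a triangular mesh, with a positive definite conductivity tensor $C_E$ on each triangle $E$. Let $H_E>0$ be the saturated thickness on $E$ at the previous time level. Dry triangles are omitted, and the remaining ones are assumed to form a connected region.

A semi-implicit time step, with linear finite elements and lumped storage, gives for the piezometric head $\boldsymbol\psi$ the system

$$D\max[\boldsymbol\psi_b,\min(\boldsymbol\psi_c,\boldsymbol\psi)]+\Delta t\,\mathcal S\boldsymbol\psi=\mathbf f,\qquad\boldsymbol\psi^T\mathcal S\boldsymbol\psi=\sum_EH_E|E|\,\nabla\psi^TC_E\nabla\psi. \tag{17}$$

Here $\boldsymbol\psi_b\le\boldsymbol\psi_c$ are the bottom and ceiling elevations, and $D$ is the positive diagonal storage matrix. The substitution $\mathbf x=D^{1/2}\boldsymbol\psi$ turns (17) into (1), with $T=\Delta t\,D^{-1/2}\mathcal SD^{-1/2}$.

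Obtuse angles or anisotropy can give $T$ positive off-diagonal entries. Moreover, $H_E$ can be arbitrarily small near a drying front, so there is no uniform bound on the conditioning of $T$. Nevertheless, H follows from an element-by-element comparison of the kind used for linear problems in [3].

Let $\mathbf t_1,\mathbf t_2,\mathbf t_3$ be the side vectors of $E$, and put $J_E=\sum_k\mathbf t_k\mathbf t_k^T$. If $L_E$ is the Laplacian of the three sides with unit weights, then $\boldsymbol\psi^TL_E\boldsymbol\psi=\nabla\psi^TJ_E\nabla\psi$. Let $0<\lambda_E\le\mu_E$ be the eigenvalues of $|E|J_E^{-1}C_E$. Summing over the triangles gives $A\preceq T\preceq\kappa A$, where

$$A=\Delta t\,D^{-1/2}\Big(\sum_EH_E\lambda_EL_E\Big)D^{-1/2},\qquad\kappa=\max_E\frac{\mu_E}{\lambda_E}\le\max_E\operatorname{cond}(C_E)\operatorname{cond}(J_E).$$

With flux conditions on the whole boundary, $A$ satisfies T2 with $\mathbf v=D^{1/2}\mathbf 1$. Condition (2) then requires the volume of water to lie between zero and the capacity of the region. If the head is prescribed at one or more nodes, the corresponding rows and columns are deleted. The comparison persists, and $A$ satisfies T1.

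The number $\operatorname{cond}(J_E)$ depends only on the shape of $E$. Hence, on shape-regular meshes with bounded anisotropy ratios, every solvable system (17) is solved exactly in an expected number of $O(n^{3/2}\log n)$ steps. This holds uniformly in the time step, the element sizes, the thicknesses, and the jumps of conductivity between elements.

## 6. Conclusions.

A data-independent bound for the exact solution of (1) does not require $T$ to be an M-matrix. If the system is solvable and $T$ lies within a known factor $\kappa$ of a known matrix satisfying T1 or T2, then $O(n^{3/2}\log(n\kappa))$ linear systems suffice on average. For fixed $\kappa$, this is of lower order than the bound of [4], and it holds for a larger class of matrices.

The result is a complexity bound in exact real arithmetic. Rounding errors and bit lengths have not been analyzed, and no claim is made about practical speed. It remains open whether the same bound can be attained deterministically, and whether the linear count available for Stieltjes matrices extends to all of H.
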